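# The sharp parameter range of a modified conjugate gradient method for impulse noise removal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Wu and Ji introduced a modified conjugate gradient (MCG) method of Hager–Zhang type for impulse noise removal. They proved $\liminf\|g_k\|=0$ when its parameter $t$ exceeds $1/4$, the level set is bounded, and the gradient is Lipschitz continuous. We show that the true threshold is $t_*=0.0861\ldots$, the positive root of $27t(1-2t)^2=(1-4t)(1+4t)^3$. For $t\geqslant t_*$, every search direction is a descent direction, whatever the step-sizes. Under the original Armijo-type line search we then obtain $\lim\|g_k\|=0$ whenever the objective is bounded below and its gradient is uniformly continuous on the level set. For every $0\leqslant t<t_*$, the method breaks down on some smooth convex function of two variables. If $t\geqslant t_*$, the Hessian is continuous and bounded, and the trial step is small enough, the method also avoids strict saddle points from almost every initial point.

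**KEYWORDS**: two-phase method, conjugate gradient method, descent property, global convergence, strict saddle point

**MSC2010**: 90C30 65K05

## INTRODUCTION

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan et al[1] exploits this. A median-type filter first selects a set $\mathscr N$ of suspect pixels from the rectangular pixel grid $\mathscr A$, and only these pixels are restored. In the smooth version of the method[2,3], the restored values minimize

$$\mathscr F_\alpha(u)=\sum_{i\in\mathscr N}\Big\{\sum_{j\in\mathscr V_i\setminus\mathscr N}\varphi_\alpha(u_i-o_j)+\frac12\sum_{j\in\mathscr V_i\cap\mathscr N}\varphi_\alpha(u_i-u_j)\Big\}.\tag{1}$$

Here $\mathscr V_i$ consists of the horizontal and vertical neighbours of pixel $i$, $o_j$ is an observed value, and $\varphi_\alpha$ is an edge-preserving function.

Many first-order methods have been applied to (1). Cai et al[2] studied conjugate gradient methods with explicit step-sizes. Spectral and hybrid methods were given by Yu et al[4], Liu and Li[5], and Kimiaei and Rostami[6]. Recently, Mohammad et al[7] analysed restarted methods for image restoration, assuming a bounded level set and a Lipschitz continuous gradient.

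Let $g_k$ be the gradient at the $k$th iterate, and let $y_{k-1}=g_k-g_{k-1}$. The directions of Hager and Zhang[8,9] have the form

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\quad k\geqslant1,\tag{2}$$

$$\beta_k=\frac{g_k^{\mathrm T}y_{k-1}}{D_{k-1}}-\frac{t\|y_{k-1}\|^2}{D_{k-1}^2}\,g_k^{\mathrm T}d_{k-1},\tag{3}$$

with $D_{k-1}=d_{k-1}^{\mathrm T}y_{k-1}$. For any nonzero denominator, completing a square gives $g_k^{\mathrm T}d_k\leqslant-(1-\frac1{4t})\|g_k\|^2$. The condition $t>1/4$ therefore recurs in later methods of this kind[10–12]. Among these, the method of Li et al[12] treats non-Lipschitz gradients by truncating $\beta_k$ and using a Wolfe line search.

Wu and Ji[13] chose a shifted denominator, similar to the modified secant relation of Li and Fukushima[14]. For their MCG method with $t>1/4$, they proved $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous on it. We know of no earlier analysis of (2)–(3) that gives descent for $t<1/4$ independently of the line search.

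In this study we determine exactly which $t\geqslant0$ make the MCG method globally convergent. The answer is $t\geqslant t_*$, where $t_*=0.0861\ldots$ is the positive root of

$$27t(1-2t)^2=(1-4t)(1+4t)^3.\tag{4}$$

Completing the square ignores the relation between $d_{k-1}$ and $g_{k-1}$ created by earlier iterations. We record this relation as a point in a plane and find a region that the point never leaves.

Theorem 1 proves convergence for $t\geqslant t_*$ and replaces the lower limit by a limit. It assumes only that the objective is bounded below and that its gradient is uniformly continuous on the level set. For a Lipschitz continuous gradient it also gives the usual $O(\varepsilon^{-2})$ iteration bound, without the restarts used in Ref. 15. Theorem 2 applies this to (1), and Theorem 3 shows that $t_*$ cannot be lowered, even for smooth convex functions.

Finally, Theorem 4 gives a second-order conclusion when the Hessian is bounded and the trial step is small. Such results are known for gradient descent and related methods[16–18]. Their standard proof linearizes the iteration at a saddle point, where (3) is not defined, so we compare two runs directly.

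## ALGORITHM AND ITS GLOBAL CONVERGENCE

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $g=\nabla f$, and $\Gamma=\{x\mid f(x)\leqslant f(x_0)\}$. The following is the method of Ref. 13 with stopping tolerance zero. Our $D_{k-1}$ equals the quantity written $d_{k-1}^{\mathrm T}\gamma_{k-1}$ there.

**Algorithm 1**

Step 1: Choose $x_0\in\mathbb R^n$, $\rho,\delta\in(0,1)$, $\tau>0$, and $t\geqslant0$. Put $k=0$.

Step 2: Terminate if $g_k=0$.

Step 3: Obtain $d_k$ from (2)–(3) with $D_{k-1}=\|d_{k-1}\|^2+\max\{0,d_{k-1}^{\mathrm T}y_{k-1}\}$.

Step 4: Select a step-size $\alpha_k>0$.

Step 5: Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

If the method terminates, we extend $\{x_k\}$ as a constant sequence.

Write $e_k=d_k/\|d_k\|$ and $w_k=\|d_k\|y_k/D_k$. Then

$$d_k=-g_k+b_ke_{k-1},\qquad b_k=g_k^{\mathrm T}\big(w_{k-1}-t\|w_{k-1}\|^2e_{k-1}\big).\tag{5}$$

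We split $g_k$ into $p_k=(g_k^{\mathrm T}e_k)e_k$ and $q_k=g_k-p_k$, with $p_k=q_k=0$ if $g_k=0$. Define

$$a_k=-\frac{g_k^{\mathrm T}d_k}{\|d_k\|^2},\quad r_k=\frac{\|q_k\|}{\|d_k\|},\quad m_k=-\frac{g_k^{\mathrm T}d_k}{\|g_k\|^2},\quad \nu_k=\frac{\|d_k+m_kg_k\|}{\|g_k\|}.$$

Thus $(a_k,r_k)$ describes $-g_k$ relative to $d_k$, and $(m_k,\nu_k)$ describes $d_k$ relative to $-g_k$. When both vectors are nonzero,

$$(a_k,r_k)=\frac{(m_k,\nu_k)}{m_k^2+\nu_k^2},\qquad (m_k,\nu_k)=\frac{(a_k,r_k)}{a_k^2+r_k^2}.\tag{6}$$

Equation (4) reads $P(t)=0$ with $P(t)=256t^4+236t^3-108t^2+19t-1$. Since $708t^2-216t+19$ has negative discriminant, $P'>0$ on $[0,\infty)$. Moreover, $P(0.086)<0<P(0.0862)$. Hence the positive root is unique, and $0.086<t_*<0.0862$.

Define $\psi\in(0,\pi/4)$, $\kappa$, and $\chi\in(\pi/12,\pi/6)$ by

$$\sin\psi=\frac{2t_*}{1-2t_*},\qquad \kappa=\tan\psi=\frac{2t_*}{\sqrt{1-4t_*}}>0.212,\qquad \chi=\frac13\Big(\frac\pi2-\psi\Big).$$

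The first lemma explains where (4) comes from.

**Lemma 1** *We have $\sin^2\chi=3t_*/(1+4t_*)$. For $0\leqslant\theta\leqslant\pi/2$,*

$$(1-\sin\theta)(\sin\theta-\kappa\cos\theta)\leqslant2t_*,\tag{7}$$

*with equality at $\theta_*=\pi/2-2\chi$.*

*Proof*: The function $X(3-4X)^2$ is strictly increasing on $[0,1/4]$. At $X=\sin^2\chi$ its value is $\sin^23\chi=\cos^2\psi=(1-4t_*)/(1-2t_*)^2$. At $X=3t_*/(1+4t_*)<1/4$ its value is $27t_*/(1+4t_*)^3$. These values agree by (4), which proves the first assertion. It follows that

$$\cos\psi=\sin\chi\,(3-4\sin^2\chi)=\frac{\sin^3\chi}{t_*}.$$

For (7) we may assume $\psi<\theta<\pi/2$. Put $\zeta=\pi/4-\theta/2$. The angles $\zeta,\zeta,\theta-\psi$ are positive and have sum $3\chi$. By the concavity of $\log\sin$,

$$(1-\sin\theta)\sin(\theta-\psi)=2\sin^2\zeta\,\sin(\theta-\psi)\leqslant2\sin^3\chi=2t_*\cos\psi,$$

with equality when $\zeta=\chi$. Dividing by $\cos\psi$ gives (7). □

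We next examine one iteration. Let $k\geqslant1$, and omit the index $k-1$ from $a,r,e,w,y,D$. Suppose that $a>0$ and $g_k^{\mathrm T}e\neq0$. Let $\theta\in[0,\pi/2)$ be the angle between $g_k$ and the line $\mathbb Re$, and put

$$s=\sin\theta,\quad c=\cos\theta,\quad W=rc-as,\quad G=\frac{g_k}{g_k^{\mathrm T}e},\quad v=G-w.$$

Then $\|G\|=1/c$. For real $\sigma$, define

$$m(\sigma)=1-\frac{G^{\mathrm T}w-\sigma\|w\|^2}{\|G\|^2}=\sigma+(1-2\sigma)\frac{G^{\mathrm T}v}{\|G\|^2}+\sigma\frac{\|v\|^2}{\|G\|^2}.\tag{8}$$

This function is affine and nondecreasing in $\sigma$.

**Lemma 2** *In this setting, $m_k=m(t)$, $\nu_k=|1-m_k|\tan\theta$, and $m(1/2)>1/2$. If $0<\sigma<1/2$ and $m(\sigma)\leqslant\sigma$, then $Ws>1$ and*

$$m(\sigma)\geqslant\sigma-\frac{(1-2\sigma)^2}{4\sigma}\cdot\frac{K^2}{1+K^2},\qquad K=\frac{s-1/W}{c}>0.\tag{9}$$

*Proof*: By (5), $1-m_k=b_kg_k^{\mathrm T}e/\|g_k\|^2$ and $\nu_k=|b_k|s/\|g_k\|$. This gives the two identities.

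The quantities in the lemma do not change when all gradients and directions are multiplied by one positive number. We may therefore assume $\|d_{k-1}\|=1$. Then

$$g_{k-1}=-ae+q_{k-1},\quad \|q_{k-1}\|=r,\quad D=1+\max\{0,e^{\mathrm T}y\},\quad g_k^{\mathrm T}e=e^{\mathrm T}y-a.$$

Since $w=(g_k-g_{k-1})/D$,

$$Dv=AG+g_{k-1},\qquad A=D-g_k^{\mathrm T}e=1+a+\max\{0,-e^{\mathrm T}y\}.\tag{10}$$

In particular $De^{\mathrm T}v=A-a\geqslant1$. Hence $v\neq0$, and (8) gives $m(1/2)>1/2$.

Now let $m(\sigma)\leqslant\sigma$. By (8), $G^{\mathrm T}v<0$. The unit vector $\hat G=cG$ satisfies $\hat G^{\mathrm T}g_{k-1}\geqslant-ac-rs$. Therefore

$$0>\hat G^{\mathrm T}(Dv)\geqslant\frac{1+a}{c}-ac-rs=\frac{1-Ws}{c}.$$

Thus $Ws>1$ and $|\hat G^{\mathrm T}(Dv)|\leqslant KW$.

By (10), $\hat G^{\mathrm T}g_{k-1}<0$, and $Dv$ and $g_{k-1}$ have the same component orthogonal to $G$. The squared norm of this component is at least $a^2+r^2-(ac+rs)^2=W^2$. With $X=-G^{\mathrm T}v/\|G\|^2$, we obtain $\|v\|^2/\|G\|^2\geqslant(1+K^{-2})X^2$. Hence

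$$m(\sigma)\geqslant\sigma-(1-2\sigma)X+\sigma(1+K^{-2})X^2.$$

Minimizing over $X$ gives (9). □

We can now prove the descent property. No assumption is made on the step-sizes.

**Lemma 3** *Let $t\geqslant t_*$. As long as $g_k\neq0$, the MCG directions satisfy*

$$g_k^{\mathrm T}d_k<-\min\{t-t_*,\tfrac12\}\|g_k\|^2.\tag{11}$$

*Proof*: Consider the half-disc and the trapezoid

$$\mathscr D=\{(a,r)\mid r\geqslant0,\ a^2+r^2<a/t_*\},\qquad \mathscr E=\{(a,r)\mid 0<a\leqslant1.73,\ 0\leqslant r\leqslant a+2.43\}.$$

By (6), $(a_k,r_k)\in\mathscr D$ if and only if $m_k>t_*$. We prove (11) and $(a_k,r_k)\in\mathscr D\cup\mathscr E$ together by induction. Both hold when $m_k=1$, which covers the cases $k=0$ and $g_k^{\mathrm T}e_{k-1}=0$. In the remaining case we use the notation of Lemma 2, with $(a,r)\in\mathscr D\cup\mathscr E$.

(i) *Two bounds on $W$.* We claim that, if $W>0$, then

$$W(s-\kappa c)<1,\tag{12}$$

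$$W<\frac{1-s}{2t_*}\quad\text{when }\theta\leqslant\frac\pi6.\tag{13}$$

The set $\mathscr D$ lies in the open disc with centre $(1/(2t_*),0)$ and radius $1/(2t_*)$. On this disc, $rc-as<(1-s)/(2t_*)$ for every $\theta$. This gives (13), and (12) follows from Lemma 1.

On $\mathscr E$, the value of $W$ is at most its value at one of the corners $(0,2.43)$ and $(1.73,4.16)$. Put $\kappa_0=0.212<\kappa$. Since (12) is trivial when $s\leqslant\kappa c$, it suffices to show that

$$1-(rc-as)(s-\kappa_0c)=(1+r\kappa_0)c^2-(r+a\kappa_0)cs+(1+a)s^2$$

is a positive definite form in $(c,s)$ at these corners. The condition for this is $(r+a\kappa_0)^2<4(1+r\kappa_0)(1+a)$. At the first corner, the left side is below $5.91$ and the right side is above $6.06$. At the second, the left side is below $20.50$ and the right side is above $20.55$. This proves (12).

For $\theta\leqslant\pi/6$ we have $W\leqslant4.16c-1.73s$ on $\mathscr E$. The function $4.16c+4.07s$ increases on $[0,\pi/6]$ and is below $5.64$ at $\pi/6$. Hence $W<5.8(1-s)<(1-s)/(2t_*)$, which proves (13).

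(ii) *Descent.* If $m(t_*)\leqslant t_*$, then (9) applies with $\sigma=t_*$, and (12) gives $K<\kappa$. Consequently

$$m(t_*)>t_*-\frac{(1-2t_*)^2}{4t_*}\sin^2\psi=0.$$

Thus $m(t_*)>0$ in every case. Since $m$ is affine and nondecreasing and $m(1/2)>1/2$, we get $m(t)>\min\{t-t_*,1/2\}$. This is (11).

(iii) *Invariance.* If $m_k>t_*$, the new point lies in $\mathscr D$. Suppose that $0<m_k\leqslant t_*$. Then $m(t_*)\leqslant m_k\leqslant t_*$, so (9) applies with $\sigma=t_*$. Also $\nu_k\geqslant0.9138\,s/c$.

If $\theta>\pi/6$, then $\nu_k>1/2$. By (6), $a_k\leqslant1/(2\nu_k)<1$ and $r_k\leqslant1/\nu_k<2$. Hence $(a_k,r_k)\in\mathscr E$.

If $\theta\leqslant\pi/6$, then (13) gives

$$0<Kc<s-\frac{0.172}{1-s}.$$

Thus $s(1-s)>0.172$, which forces $s>0.22$ and $c<0.9755$. The right side above is concave in $s$. At $s=0.22$ it is negative and has derivative below $0.72$. Hence $Kc<0.72(s-0.22)$, and

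$$(\nu_k-0.206)c>0.9138s-0.206\cdot0.9755>0.9138(s-0.22)>1.25Kc.$$

Since $(1-2t_*)^2/(4t_*)<2$, we now have

$$m_k\geqslant0.086-2K^2,\qquad \nu_k>0.206+1.25K.$$

The function $m/(m^2+\nu^2)$ increases in $m$ for $0<m<\nu$. Therefore

$$a_k\leqslant\frac{0.0862}{0.0862^2+0.206^2}<1.73.$$

Finally, $(m_k+0.206)^2\geqslant0.292^2+0.584(m_k-0.086)$, so

$$(m_k+0.206)^2+(\nu_k-0.206)^2\geqslant0.292^2-1.168K^2+1.5625K^2>2\cdot0.206^2.$$

This says that $m_k^2+\nu_k^2>0.412(\nu_k-m_k)$. By (6), $r_k-a_k<1/0.412<2.43$. Thus $(a_k,r_k)\in\mathscr E$. □

**Remark 1** For $1/8\leqslant t<1/2$, the stronger bound $g_k^{\mathrm T}d_k<-t\|g_k\|^2$ holds. Indeed, $m_{k-1}>t$ gives $W<(1-s)/(2t)$ as in (i), so $Ws<1$. Lemma 2 with $\sigma=t$ then gives $m_k>t$. The constant $t$ is larger than the constant $1-\frac1{4t}$ of Ref. 13.

From now on we use the line search of Ref. 13. The step-size $\alpha_k$ is the largest of the numbers $\rho^i\tau|g_k^{\mathrm T}d_k|/\|d_k\|^2$, $i=0,1,\ldots$, for which

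$$f(x_k+\alpha_kd_k)\leqslant f(x_k)-\delta\alpha_k^2\|d_k\|^2.\tag{14}$$

The trial steps thus have lengths $\rho^i\tau\|p_k\|$. For $t\geqslant t_*$, Lemma 3 shows that the search ends after finitely many trials.

At $t=t_*$, (11) provides no uniform descent constant. We compensate by looking at three consecutive steps. Put $\ell_k=\|x_{k+1}-x_k\|$ and

$$\omega(\ell)=\sup\{\|g(x)-g(x')\|\mid x,x'\in\Gamma,\ \|x-x'\|\leqslant\ell\},\qquad \Omega(\ell)=\omega\Big(\frac\ell\rho\Big)+\Big(\frac1\tau+\frac\delta\rho\Big)\ell.$$

**Lemma 4** *Let $t\geqslant t_*$. Under the line search (14), for every $k\geqslant0$,*

$$\|g_k\|\leqslant\Big(4+\frac t2\Big)\max_{k\leqslant j\leqslant k+2}\Omega(\ell_j).\tag{15}$$

*Proof*: Clearly $\|y_j\|\leqslant\Omega(\ell_j)$. We first show that $\|p_j\|\leqslant\Omega(\ell_j)$ as well. This is clear if $g_j=0$ or if the first trial is accepted.

Otherwise the length $\ell_j/\rho$ was rejected. The function $f(x_j+\lambda e_j)-f(x_j)+\delta\lambda^2$ is negative for small $\lambda>0$, so it has a first positive zero $\lambda_0<\ell_j/\rho$. The segment from $x_j$ to $x_j+\lambda_0e_j$ lies in $\Gamma$. By the mean value theorem, it contains a point $x$ with $g(x)^{\mathrm T}e_j=-\delta\lambda_0$. Hence

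$$\|p_j\|=(g(x)-g_j)^{\mathrm T}e_j+\delta\lambda_0\leqslant\Omega(\ell_j).$$

Let $\eta$ be the maximum in (15). We may assume that $g_k\neq0$, $0<\eta<\infty$, and $\|g_k\|=(2+X)\eta$ with $X>2$. Then $g_{k+1}\neq0$ and $\|g_{k+2}\|\geqslant X\eta$.

The vectors $d_{k+1}$ and $-g_{k+1}$ have the same component orthogonal to $e_k$. Therefore

$$\|d_{k+1}\|\geqslant\|q_k\|-\|y_k\|\geqslant X\eta,\qquad \|w_{k+1}\|\leqslant\frac{\|y_{k+1}\|}{\|d_{k+1}\|}\leqslant\frac1X.$$

Moreover, $|g_{k+2}^{\mathrm T}e_{k+1}|\leqslant\|p_{k+1}\|+\|y_{k+1}\|\leqslant2\eta$. Since $\|q_{k+2}\|$ is the distance from $g_{k+2}$ to the line $\mathbb Rd_{k+2}$, (5) gives

$$\|q_{k+2}\|\leqslant|b_{k+2}|\leqslant\frac{\|g_{k+2}\|}{X}+\frac{2t\eta}{X^2}.$$

It follows that

$$\eta\geqslant\|p_{k+2}\|\geqslant\|g_{k+2}\|-\|q_{k+2}\|\geqslant(X-1)\eta-\frac{t\eta}{2}.$$

Thus $X\leqslant2+t/2$, which proves (15). □

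**Theorem 1** *Let $t\geqslant t_*$. Assume that $f$ is bounded below and $g$ is uniformly continuous on $\Gamma$. Then the MCG method with the line search (14) is well defined, and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*If $g$ has Lipschitz constant $L$ on $\Gamma$, then*

$$\sum_{k=0}^\infty\|g_k\|^2\leqslant\frac{3C^2}{\delta}\big(f(x_0)-\inf f\big),\qquad C=\Big(4+\frac t2\Big)\Big(\frac1\tau+\frac{L+\delta}{\rho}\Big).\tag{16}$$

*If $f$ is real analytic and $\Gamma$ is bounded, then $\{x_k\}$ converges.*

*Proof*: Summing (14) gives $\delta\sum\ell_k^2\leqslant f(x_0)-\inf f$. Hence $\ell_k\to0$. By uniform continuity $\Omega(\ell_k)\to0$, and Lemma 4 gives $g_k\to0$.

In the Lipschitz case, (15) gives $\|g_k\|\leqslant C\max\{\ell_k,\ell_{k+1},\ell_{k+2}\}$. Squaring and summing proves (16).

For the last assertion we use a theorem of Absil et al[19]. It states that, for real analytic $f$, a bounded sequence $\{\bar x_k\}$ converges if the following two conditions hold:

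- $f(\bar x_k)-f(\bar x_{k+1})\geqslant\sigma\|g(\bar x_k)\|\,\|\bar x_{k+1}-\bar x_k\|$ for a fixed $\sigma>0$;
- $f(\bar x_{k+1})=f(\bar x_k)$ implies $\bar x_{k+1}=\bar x_k$.

Here $g$ is Lipschitz continuous on the compact set $\Gamma$, and

$$f(x_k)-f(x_{k+3})\geqslant\frac\delta3(\ell_k+\ell_{k+1}+\ell_{k+2})^2\geqslant\frac{\delta}{3C}\|g_k\|\,\|x_{k+3}-x_k\|.$$

Both conditions therefore hold for $\bar x_k=x_{3k}$. Since $\ell_k\to0$, the whole sequence converges. □

The two basic assumptions of Theorem 1 hold automatically when $\Gamma$ is bounded. Thus it contains Theorem 1 of Ref. 13. By (16), only $O(\varepsilon^{-2})$ iterates have $\|g_k\|>\varepsilon$ in the Lipschitz case.

For the restoration problem, we obtain the following extension of Theorem 2 of Ref. 13.

**Theorem 2** *Let $\varphi_\alpha$ be even and continuously differentiable, with $\varphi_\alpha(s)\to\infty$ as $|s|\to\infty$. Let $\{u_k\}$ be the MCG iterates for $\mathscr F_\alpha$, with $t\geqslant t_*$ and the line search (14). Then $\{u_k\}$ is bounded and $\nabla\mathscr F_\alpha(u_k)\to0$. If $\varphi_\alpha$ is convex, every cluster point is a global minimizer. If $\varphi_\alpha$ is strictly convex or real analytic, the whole sequence converges.*

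*Proof*: Since $\varphi_\alpha$ is bounded below and tends to infinity, every difference occurring in (1) is bounded on a level set. If $\mathscr N\neq\mathscr A$, each pixel of $\mathscr N$ is joined by a grid path to a pixel with a fixed value. Hence these differences determine $u$, and the level sets are bounded.

If $\mathscr N=\mathscr A$, all gradients have coordinate sum zero. The iterates then remain in a hyperplane on which the coordinate sum is fixed, and the same two facts hold for the restriction of $\mathscr F_\alpha$ to it.

Theorem 1 now applies. Stationary points of a convex function are global minimizers. If $\varphi_\alpha$ is strictly convex, so is $\mathscr F_\alpha$ (or its restriction), and the cluster point is unique. □

For example, Theorem 2 covers $\varphi_\alpha(s)=|s|^\alpha$ with $1<\alpha<2$, whose derivative is not Lipschitz continuous.

## SHARPNESS OF THE THRESHOLD

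The next result shows that the range of $t$ in Lemma 3 and Theorem 1 is exact.

**Theorem 3** *Let $0\leqslant t<t_*$, $\tau>0$, and $\rho,\delta\in(0,1)$. There is a convex function $f\in C^\infty(\mathbb R^2)$, with Lipschitz continuous gradient and bounded level sets, on which the MCG method started at $x_0=0$ completes two steps and then has $g_2^{\mathrm T}d_2>0$. No positive step-size satisfies (14) at $x_2$.*

*Proof*: The directions depend only on the gradients. We first choose three gradients and then construct $f$.

(i) *The gradients.* With $\theta_*$ from Lemma 1, put

$$a_*=\frac{1-\sin\theta_*}{2t_*}=\frac{3}{1+4t_*}>2,\qquad r_*=\frac{\cos\theta_*}{2t_*},\qquad T=\frac{t_*r_*}{(1-t_*)a_*}.$$

Then $a_*^2+r_*^2=a_*/t_*$ and $r_*\cos\theta_*-a_*\sin\theta_*=a_*$.

Let $g_0=(-1,0)^{\mathrm T}$ and $g_1=\Lambda(1,T)^{\mathrm T}$ with $\Lambda>0$. For $k=1$ we have $G=(1,T)^{\mathrm T}$ and $w=(\Lambda+1,\Lambda T)^{\mathrm T}/(\Lambda+2)$. By (8), $m_1\to t<t_*$ as $\Lambda\to\infty$, while the limit of $m_1$ as $\Lambda\to0$ is at least $1/2$. Fix $\Lambda$ so that $m_1=t_*$. Then $\nu_1=(1-t_*)T$, and (6) gives $(a_1,r_1)=(a_*,r_*)$. Thus

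$$g_1=\|d_1\|(-a_*e_1+r_*e_1^\perp)$$

for a unit vector $e_1^\perp$ orthogonal to $e_1=d_1/\|d_1\|$.

Put $D_*=a_*\cos\theta_*/\cos\psi$. Since $\theta_*=\psi+\chi$ and $\cos\theta_*=\sin2\chi>1/2$, we have $1<D_*<a_*$. Define

$$g_2=\|d_1\|(1+a_*-D_*)(-e_1+\tan\theta_*\,e_1^\perp).$$

We follow the proof of Lemma 2 for $k=2$, scaled so that $\|d_1\|=1$. Here $e^{\mathrm T}y=D_*-1>0$. Hence $D=D_*$, $A=1+a_*$, $\theta=\theta_*$, and $W=a_*$. By (10) and the equality case of Lemma 1,

$$\hat G^{\mathrm T}(Dv)=\frac{1-Ws}{c}=-\kappa W.$$

The component of $Dv$ orthogonal to $G$ has norm $W$. Therefore $\|v\|=a_*/(D_*\cos\psi)=\|G\|$ and $G^{\mathrm T}v=-\|G\|^2\sin\psi$. By (8),

$$m(t_*)=2t_*-(1-2t_*)\sin\psi=0.$$

Since $w\neq0$ and $t<t_*$, it follows that $m_2=m(t)<0$. Thus $g_2^{\mathrm T}d_2>0$.

We shall also need the inequalities

$$g_1^{\mathrm T}e_1<g_2^{\mathrm T}e_1<0,\qquad 1+e_0^{\mathrm T}e_1>0,\qquad g_2^{\mathrm T}e_0>0.\tag{17}$$

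The first follows from $1<D_*<a_*$. The second holds because $d_1$ has a nonzero second coordinate. For the third, $m_1<1$ and $g_1^{\mathrm T}e_0>0$ imply $b_1>0$. Since $b_1e_0=g_1+d_1$, the number $g_2^{\mathrm T}e_0$ is a positive multiple of $a_*-1+r_*\tan\theta_*$.

(ii) *The function.* We choose points $x_i$ and values $f_i$, and write $h_i(x)=f_i+g_i^{\mathrm T}(x-x_i)$ for $i=0,1,2$.

Fix $0<\varepsilon<\min\{1,\Lambda(1/\rho-1)\}$. Choose a trial length $\ell_0\in\{\tau,\rho\tau,\ldots\}$ with $\delta\ell_0\leqslant\varepsilon$, and put

$$x_0=0,\quad f_0=0,\quad x_1=\ell_0e_0,\quad f_1=-\varepsilon\ell_0.$$

Then $h_0(x_1)<f_1$ and $h_1(x_0)<f_0$. Moreover, $h_1(\lambda e_0)>f_0$ for all $\lambda\geqslant\ell_0/\rho$.

Next fix $\gamma$ with $-g_2^{\mathrm T}e_1<\gamma<-g_1^{\mathrm T}e_1$. For a trial length $\ell_1=\rho^j\tau\|p_1\|$, put

$$x_2=x_1+\ell_1e_1,\qquad f_2=f_1-\gamma\ell_1.$$

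Then $h_1(x_2)<f_2$ and $h_2(x_1)<f_1$. As $j\to\infty$, using (17),

$$h_0(x_2)-f_2\to h_0(x_1)-f_1<0,\qquad h_2(x_0)\to f_1-\ell_0g_2^{\mathrm T}e_0<f_0.$$

Fix $j$ so large that $h_0(x_2)<f_2$, $h_2(x_0)<f_0$, and $\delta\ell_1\leqslant\gamma$.

Finally, for $B,B'>0$, put

$$h_3(x)=f_2-1+B(e_0+e_1)^{\mathrm T}(x-x_2),\qquad h_4(x)=\|x\|-B'.$$

By (17), $h_3(x_i)<f_i$ for $i=0,1,2$. For large $B$ we also have $h_3(x_1+\lambda e_1)>f_1$ for all $\lambda\geqslant\ell_1/\rho$. For large $B'$ we have $h_4(x_i)<f_i$ for $i=0,1,2$.

The function $h=\max\{h_0,\ldots,h_4\}$ is convex and Lipschitz continuous, and it equals $h_i$ near $x_i$. Let $f$ be its convolution with a smooth even probability density of sufficiently small support. Then $f$ is smooth and convex, has bounded Hessian, and equals $h_i$ near $x_i$. By Jensen's inequality $f\geqslant h$, so the level sets of $f$ are bounded.

The lengths $\ell_0$ and $\ell_1$ pass the test (14), and all longer trials fail it. Hence the method produces $x_1$ and $x_2$ with the chosen gradients. By convexity, $f(x_2+\alpha d_2)\geqslant f(x_2)+\alpha g_2^{\mathrm T}d_2>f(x_2)$ for every $\alpha>0$. □

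## AVOIDANCE OF STRICT SADDLE POINTS

For a nonconvex objective, Theorem 1 leaves open convergence to a strict saddle point, that is, a stationary point where the Hessian has a negative eigenvalue. In this section $f$ is twice continuously differentiable, $\|\nabla^2f\|\leqslant L$ on $\mathbb R^n$ with $L>0$, and

$$t\geqslant t_*,\qquad \tau L\leqslant\frac1{20},\qquad t\tau L\leqslant\frac1{10},\qquad \tau\Big(\delta+\frac L2\Big)\leqslant1.\tag{18}$$

Since $f(x_k-\tau p_k)\leqslant f(x_k)-\tau(1-\tau L/2)\|p_k\|^2$, the first trial is always accepted. Thus

$$x_{k+1}=x_k-\tau(g_k-q_k).$$

For two runs from different initial points, let $\Delta$ denote the difference of corresponding quantities, and put

$$M_k=\max_{0\leqslant j\leqslant k}2^{j-k}\|\Delta g_j\|.$$

**Lemma 5** *Under (18), any two runs satisfy $\|\Delta q_k\|\leqslant\frac34M_k$ for all $k\geqslant0$.*

*Proof*: First consider one run with $g_0\neq0$. Since $\|y_k\|\leqslant\tau L\|g_k\|$, we have $0.95\|g_k\|\leqslant\|g_{k+1}\|\leqslant1.05\|g_k\|$. Put

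$$z_k=\frac{y_k}{\|d_k\|},\qquad h_k=w_k-t\|w_k\|^2e_k,\qquad \xi_k=(I-e_ke_k^{\mathrm T})e_{k-1}.$$

Then $w_k=z_k/(1+\max\{0,e_k^{\mathrm T}z_k\})$. By (5), $b_k=g_k^{\mathrm T}h_{k-1}$ and $q_k=b_k\xi_k$.

We claim that

$$\|d_k\|\geqslant0.94\|g_k\|,\qquad \|q_k\|\leqslant0.004\|g_k\|.\tag{19}$$

This is clear for $k=0$. If (19) holds at $k$, then

$$\|z_k\|\leqslant0.054,\qquad t\|z_k\|\leqslant0.107,\qquad \|h_k\|\leqslant0.06.$$

Hence $|b_{k+1}|\leqslant0.06\|g_{k+1}\|$, which gives the first bound at $k+1$. The norm of $\xi_{k+1}$ is the sine of the angle between $d_k$ and $d_{k+1}$, so

$$\|\xi_{k+1}\|\leqslant\frac{\|q_k\|+\|y_k\|}{\|d_{k+1}\|}\leqslant\frac{0.054}{0.94\cdot0.95}<0.061.$$

This gives the second bound, and (19) follows.

If one of the two runs starts at a stationary point, the lemma follows from (19). Otherwise we prove it by induction, together with $\|\Delta d_k\|\leqslant7M_k$. Both statements hold for $k=0$.

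Let $k\geqslant1$ and write $M=M_k$. Since $M_{k-1}\leqslant2M$,

$$\|\Delta y_{k-1}\|\leqslant3M,\qquad \|\Delta p_{k-1}\|\leqslant3.5M,\qquad \|\Delta d_{k-1}\|\leqslant14M.$$

Let $\gamma$ be the smaller of the two values of $\|g_k\|$. By (19), in both runs $\gamma$ is at most each of $1.06\|p_{k-1}\|$, $1.12\|d_{k-1}\|$, and $1.01\|p_k\|$. Nonzero vectors $p,p'$ satisfy

$$\min\{\|p\|,\|p'\|\}\,\Big\|\frac{p}{\|p\|}-\frac{p'}{\|p'\|}\Big\|\leqslant\|p-p'\|.$$

As $e_j=-p_j/\|p_j\|$, we obtain

$$\gamma\|\Delta e_{k-1}\|\leqslant3.71M,\qquad \gamma\|\Delta e_k\|\leqslant1.01(M+\|\Delta q_k\|).$$

Omitting the index $k-1$, the definitions of $z,w,h$ give in turn

$$\begin{aligned}
\gamma\|\Delta z\|&\leqslant1.12\big(\|\Delta y\|+0.054\|\Delta d\|\big)\leqslant4.21M,\\
\gamma\|\Delta w\|&\leqslant\gamma\big(1.054\|\Delta z\|+0.054^2\|\Delta e\|\big)\leqslant4.45M,\\
\gamma\|\Delta h\|&\leqslant\gamma\big(1.214\|\Delta w\|+0.006\|\Delta e\|\big)\leqslant5.43M.
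\end{aligned}$$

Hence $|\Delta b_k|\leqslant0.06M+\gamma\|\Delta h\|\leqslant5.5M$. The smaller of the two values of $|b_k|$ is at most $0.06\gamma$. Therefore

$$\|\Delta d_k\|\leqslant M+5.5M+0.06\cdot3.71M\leqslant7M.$$

Finally, $\|\Delta\xi_k\|\leqslant\|\Delta e_{k-1}\|+\|\Delta e_k\|$, so

$$\|\Delta q_k\|\leqslant0.061|\Delta b_k|+0.06\gamma\|\Delta\xi_k\|\leqslant0.62M+0.061\|\Delta q_k\|.$$

This implies $\|\Delta q_k\|\leqslant\frac34M$. □

The next proof uses two known devices. One is an invariant cone defined by a quadratic form, as in hyperbolic dynamics. The other is the countable covering argument of Panageas and Piliouras[20].

**Theorem 4** *Let $f$ be twice continuously differentiable with $\|\nabla^2f\|\leqslant L$, and let (18) hold. For $1\leqslant i\leqslant n$, let $S_i$ be the set of initial points from which the MCG method converges to a stationary point whose Hessian has at least $i$ negative eigenvalues. Then $S_i$ has Hausdorff dimension at most $n-i$.*

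*If, in addition, $f$ is real analytic with bounded level sets, then for almost every $x_0$ the iterates converge to a stationary point with positive semidefinite Hessian.*

*Proof*: For two runs put $v_k=\Delta x_k$. By Lemma 5,

$$\|v_{k+1}-v_k\|\leqslant\tfrac74\tau M_k\leqslant\frac{M_k}{10L}.\tag{20}$$

Since $\|\Delta g_j\|\leqslant L\|v_j\|$, induction gives

$$M_k\leqslant L\|v_k\|,\qquad \|v_{k+1}\|\geqslant0.9\|v_k\|.\tag{21}$$

Fix a stationary point whose Hessian $H$ has at least $i$ negative eigenvalues. Let $-\mu$ be the negative eigenvalue closest to zero, and put $\eta=\mu/800$. Choose an open ball $U$ about this point on which $\|\nabla^2f-H\|\leqslant\eta$. Let $S(U,N)$ be the set of $x_0$ for which $x_k\in U$ for all $k\geqslant N$.

Take two initial points in $S(U,N)$. For $k\geqslant N$ we have $\|\Delta g_k-Hv_k\|\leqslant\eta\|v_k\|$. We claim that

$$M_k\leqslant\|Hv_k\|+\eta_k\|v_k\|,\qquad \eta_k=\max\{\eta,(2/3)^{k-N}L\}.\tag{22}$$

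For $k=N$ this follows from (21). Suppose it holds at $k-1$. By (20), $\|Hv_{k-1}\|\leqslant\|Hv_k\|+M_{k-1}/10$. Together with (21), this gives

$$\tfrac12M_{k-1}\leqslant\tfrac59\|Hv_k\|+\tfrac{50}{81}\eta_{k-1}\|v_k\|.$$

Since $M_k=\max\{\|\Delta g_k\|,M_{k-1}/2\}$ and $50/81<2/3$, (22) follows.

Choose $J\geqslant N$, independently of the two runs, so that $\eta_J=\eta$. For $k\geqslant J$, Lemma 5 and (22) give

$$v_{k+1}=v_k-\tau(Hv_k+\epsilon_k),\qquad \|\epsilon_k\|\leqslant\tfrac34\|Hv_k\|+2\eta\|v_k\|.$$

Let $V(v)=v^{\mathrm T}Hv+\mu\|v\|^2/400$, and suppose that $V(v_k)<0$ for some $k\geqslant J$. Every eigenvalue $\lambda$ of $H$ satisfies $\lambda^2\geqslant-\mu\lambda$, so $\|Hv\|^2\geqslant-\mu v^{\mathrm T}Hv$ for all $v$. Hence $\|v_k\|\leqslant20\|Hv_k\|/\mu$ and $\|\epsilon_k\|\leqslant0.8\|Hv_k\|$. Using $\tau L\leqslant1$, we obtain

$$\begin{aligned}
v_{k+1}^{\mathrm T}Hv_{k+1}-v_k^{\mathrm T}Hv_k&\leqslant\tau\big(\|\epsilon_k\|^2-\|Hv_k\|^2\big)\leqslant-0.36\tau\|Hv_k\|^2,\\
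\frac{\mu}{400}\big(\|v_{k+1}\|^2-\|v_k\|^2\big)&\leqslant\frac{72+3.24\tau\mu}{400}\,\tau\|Hv_k\|^2\leqslant0.19\tau\|Hv_k\|^2.
\end{aligned}$$

Since $\|Hv_k\|^2\geqslant-\mu V(v_k)$, it follows that $V(v_{k+1})\leqslant(1+0.17\tau\mu)V(v_k)$. Repeating this step drives $V(v_k)$ to $-\infty$, which is impossible because both runs stay in $U$. Thus $V(v_J)\geqslant0$.

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $H$ with nonnegative eigenvalues. The inequality $V(v_J)\geqslant0$ gives

$$\tfrac{399}{400}\mu\|(I-\Pi)v_J\|^2\leqslant\big(L+\tfrac{\mu}{400}\big)\|\Pi v_J\|^2.$$

By (21), $\|v_0\|\leqslant C'\|\Pi v_J\|$ with $C'$ independent of the two runs. Hence the map $x_0\mapsto\Pi x_J$ is injective on $S(U,N)$ and has a Lipschitz continuous inverse. Its range lies in a space of dimension at most $n-i$, so $S(U,N)$ has Hausdorff dimension at most $n-i$.

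Countably many of the balls $U$ cover all the stationary points under consideration. Thus $S_i$ lies in a countable union of sets $S(U,N)$, and the first assertion follows. The second follows from Theorem 1, because $S_1$ has measure zero. □

The saddle points in Theorem 4 may be degenerate or non-isolated. Each pixel has at most four neighbours, so $\|\nabla^2\mathscr F_\alpha\|\leqslant8\sup|\varphi_\alpha''|$. When $\mathscr N\neq\mathscr A$, both assertions therefore apply to (1) with the nonconvex function $\varphi_\alpha(s)=\log(1+s^2/\alpha^2)$, provided (18) holds with $L=16/\alpha^2$.

Some restriction on $\tau$ is necessary. The first MCG step is a gradient step, and such a step can send an open set to a strict saddle point (Remark 6 of Ref. 17). We do not claim that the constants in (18) are optimal. Theorem 4 does not cover runs in which the line search backtracks.

## CONCLUSIONS

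For $t\geqslant0$, the MCG method with its Armijo-type line search is well defined and satisfies $g_k\to0$ on all continuously differentiable functions with bounded level sets if and only if $t\geqslant t_*=0.0861\ldots$. The threshold is the same for smooth convex functions. For impulse noise removal, this permits edge-preserving functions without a Lipschitz continuous derivative. With a bounded Hessian and the small trial steps in (18), convergence to a strict saddle point occurs only from a set of measure zero. These results are theoretical, and we have not tested how values $t\leqslant1/4$ affect the speed of image restoration.
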